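# Can You Recognize a Better Machine Under Verification Bias? Precision Decides.

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) who checks a machine only on the tasks she acts on may never learn whether it is better than she is. We ask how much of this failure can be undone by her prior about the machine alone. We use the model of de Véricourt and Gurkan (2022), in which signals are binary and conditionally independent and the DM knows her own accuracy and the base rate. A machine is *better* if she should always follow it, and *worse* if it beats chance but she should always ignore it. We construct one prior, supported on two machines, under which she almost surely dismisses every worse machine and adopts every better machine whose precision (positive predictive value) is at least her own. We then prove that no prior over sensitivities and specificities in $(0,1)$ does more. If it dismisses every worse machine, even just with positive probability, then it almost surely fails to adopt each better machine that is less precise than the DM. A prior that is right about all better and worse machines thus exists exactly when a split vote between two DMs would not strictly favor acting. This limit disappears if the prior may entertain a dependence between human and machine that does not exist.

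*Key words:* machine accuracy, verification bias, misspecified learning, choice of prior, human-in-the-loop

## 1. Introduction

Experts who supervise an algorithm often judge it from an incomplete record. A radiologist learns whether the algorithm was right about a lesion if she orders a biopsy, and usually not otherwise. Her trust in the algorithm determines which biopsies she orders, and these in turn determine her trust.

De Véricourt and Gurkan (2022), henceforth VG, show that this loop can defeat learning. Their decision maker (DM) knows that the machine is one of two given types, one better and one worse than herself. Depending on the base rate, she may hesitate forever about the better type or come to rely on the worse one.

The two types play a double role in that analysis. They are the machines the DM might face, and they also fix how much credit or blame she assigns to each verified case. In this paper we separate these roles. The true machine ranges over a continuum, and the prior is something an organization may choose, for instance through the hypotheses it presents to the DM at deployment. She remains myopic and biased as in VG, and she still knows her own accuracy and the base rate. *Is there a prior with which she reaches the right verdict, whichever machine she faces?*

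We keep VG's focus on substitutes, that is, machines she should always follow (better) and better-than-chance machines she should always ignore (worse). She *adopts* a machine if the fraction of periods in which she follows it tends to one. She *dismisses* it if the fraction in which she ignores it tends to one.

A prior that rules out none of these machines does badly, since it never leads to adoption (Proposition 1). A prior that rules out all but two can do very well. We construct a pair of types under which, almost surely, the DM dismisses every worse machine and adopts every better machine at least as precise as she is (Theorem 1). The pair does not depend on the true machine.

Our main result is that this pair cannot be improved upon. Take any prior over sensitivities and specificities in $(0,1)$ that dismisses each worse machine with positive probability. Under that prior, each better machine that is less precise than the DM is adopted with probability zero (Theorem 2). The reason is that a machine which raises an alarm on nearly every task borrows the DM's precision. While she ignores it, she verifies only her own positives, and on those its alarms are right as often as hers. A prior stern enough to dismiss this impostor is too stern for a better machine with lower precision.

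The two theorems show exactly when the prior can undo the bias for all better and worse machines: a disagreement between two independent copies of the DM must not strictly favor acting (Corollary 2). When the condition fails, the verified cases still contain enough information. Two types that wrongly allow the machine's signal to depend on the DM's then classify all better and worse machines correctly (Theorem 3).

Section 2 reviews related work and Section 3 states the model. Section 4 studies benchmarks, Section 5 gives the main results, and Section 6 draws implications. Sections 7 and 8 treat dependence and complementarity. Proofs are in the appendix.

## 2. Literature Review

The closest work is VG, from which we take the model, the two benchmark rules and the random-walk representation of a two-type belief. Their Corollary 2 gives the base rates at which a given pair of types is learned correctly when the truth is one of the two. We fix the base rate, let the truth be any substitute, and optimize over all priors. Verification bias itself goes back to Ransohoff and Feinstein (1978). Statistical corrections such as that of Begg and Greenes (1983) change the estimator, whereas we leave the DM's updating untouched.

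The DM is an agent who neglects selection, as in Esponda (2008) and Jehiel (2018). The theory of misspecified learning describes the long-run behavior of such agents for a given subjective model (Berk 1966, Esponda and Pouzo 2016, Esponda et al. 2021, Fudenberg et al. 2021). Our Lemma 2 is a version of Berk's concentration argument. Our Lemma 3 uses the signs of expected log-likelihood ratios at extreme beliefs, as do VG and Bohren and Hauser (2021). Concentration alone does not prove Theorem 2, because the posterior may converge to a point at which the DM is indifferent.

The idea that one distortion can offset another is not new. Steiner and Stewart (2016) derive probability weighting as a remedy for noisy perception. He (2022, online appendix) observes that selection neglect can cancel the gambler's fallacy. Xu et al. (2026) propose restricting an AI agent's subjective model so that unsafe behavior cannot be sustained. In selective inference, the adjustment for a single selection event can be absorbed into the prior (see Rasines and Young 2020). Here the omitted factor changes with every unverified task, so that device is unavailable. Finally, testing a composite hypothesis through two simple ones placed on either side of the boundary is Wald's (1947) idea. To our knowledge, the set of machines that a choice of prior can get right under verification bias has not been characterized before.

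## 3. Model Description

### 3.1. Single Decision Task

A task requires an action ($\Theta=\mathsf A$) with probability $p\in(0,1)$ and does not ($\Theta=\mathsf{NA}$) otherwise. The DM sees her own signal $S^H\in\{+,-\}$ and the machine's signal $S^M\in\{+,-\}$, which are independent given $\Theta$. She acts if and only if her posterior probability of $\mathsf A$ is at least $r\in(0,1)$. We write $\bar x=1-x$.

A machine is a point $m=(\alpha,\varphi)\in(0,1)^2$, where $\alpha$ is its sensitivity and $\varphi$ its false positive rate (one minus its specificity). The DM's own rates $(\alpha^H,\varphi^H)\in(0,1)^2$ are known to her, as is $p$. Let $\kappa=r\bar p/(\bar r p)$. Her signal is strictly informative:
$$\alpha^H/\varphi^H>\kappa>\bar\alpha^H/\bar\varphi^H .$$
Define
$$k^+=\kappa\,\bar\varphi^H/\bar\alpha^H,\qquad k^-=\kappa\,\varphi^H/\alpha^H,\qquad g(m)=\alpha-k^+\varphi,\qquad f(m)=k^-\bar\varphi-\bar\alpha .$$
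Then $k^-<1<k^+$ and $k^-<\kappa<k^+$. By Bayes' rule, a DM who knows $m$ acts on $(S^H,S^M)=(-,+)$ if and only if $g(m)\ge0$. She acts on $(+,-)$ if and only if $f(m)\le 0$. If $\alpha\ge\varphi$, she acts on $(+,+)$ and not on $(-,-)$.

**Substitution.** A machine is *better* if $g>0$ and $f>0$. It is *worse* if $g<0$, $f<0$ and $\alpha>\varphi$. The two inequalities on $g$ and $f$ are VG's conditions (4)–(5) without ties.

VG also require the machine to be *informative*, meaning $\alpha/\varphi\ge\kappa>\bar\alpha/\bar\varphi$. Every better machine is informative. We do not require this of worse machines, and we return to the difference in Sections 5.2 and 6.1.

The better and worse regions meet at the *pivot* $m^\circ=(\alpha^\circ,\varphi^\circ)$, where $g=f=0$:
$$\varphi^\circ=\frac{1-k^-}{k^+-k^-},\qquad \alpha^\circ=k^+\varphi^\circ .$$
With $\Delta=m-m^\circ=(\Delta_\alpha,\Delta_\varphi)$, we have
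$$g=\Delta_\alpha-k^+\Delta_\varphi,\qquad f=\Delta_\alpha-k^-\Delta_\varphi. \tag{1}$$
All machines near the pivot are informative and satisfy $\alpha>\varphi$.

**Precision.** Let $\lambda(m)=\alpha/\varphi$ and $\lambda^H=\alpha^H/\varphi^H>1$. The precision of a machine is $\mathbb P(\mathsf A\mid S^M=+)=p\lambda/(p\lambda+\bar p)$. It is at least the DM's if and only if $\lambda(m)\ge\lambda^H$.

### 3.2. Repeated Tasks and Learning

Tasks and signals are i.i.d. over periods $t=1,2,\dots$, and the machine is fixed. A *prior* is any probability measure $\mu$ on $(0,1)^2$. Its support $S\subset[0,1]^2$ need not contain the true machine.

**Verification bias.** The DM observes $\Theta_t$ and updates only when she acts. Her *record* $N_t\in\mathbb N^4$ counts the machine's verified true positives, false positives, false negatives and true negatives, in that order. For a vector $n$, let
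$$\ell_n(m)=n_1\log\alpha+n_2\log\varphi+n_3\log\bar\alpha+n_4\log\bar\varphi ,$$
with $0\log0=0$. Her posterior is proportional to $e^{\ell_{N_t}}\,d\mu$. With two types this is VG's rule (6).

**Exploration-free decisions.** In period $t+1$ the DM does what is best for the current task. She therefore decides as if the machine were the posterior mean $\hat m_t$.

She *follows* the machine in a period if her rule is to act exactly when $S^M=+$. She *ignores* it if her rule is to act exactly when $S^H=+$. Hence
$$\text{following}\ \Rightarrow\ g(\hat m_t)\ge0,\ f(\hat m_t)>0,\qquad \text{ignoring}\ \Rightarrow\ g(\hat m_t)<0,\ f(\hat m_t)\le0, \tag{2}$$
and both converses hold when $\hat\alpha_t\ge\hat\varphi_t$.

She *adopts* (resp., *dismisses*) the machine if the fraction of periods in which she follows (resp., ignores) it tends to one. A prior is *safe* if it dismisses every worse machine with positive probability.

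## 4. Benchmarks

### 4.1. Records Under No-Overriding and No-Interaction

Always following and always ignoring are VG's no-overriding and no-interaction benchmarks. Their expected records per period are
$$\nu^M(m)=(p\alpha,\ \bar p\varphi,\ 0,\ 0),\qquad \nu^H(m)=(p\alpha^H\alpha,\ \bar p\varphi^H\varphi,\ p\alpha^H\bar\alpha,\ \bar p\varphi^H\bar\varphi).$$

**Lemma 1.** *Let $m$ be the true machine. Almost surely, $N_t/t\to\nu^M(m)$ on the event of adoption and $N_t/t\to\nu^H(m)$ on the event of dismissal.*

The point $(1,1)$ is the machine that always raises an alarm. It links the two benchmarks, because
$$\nu^H(1,1)=\varphi^H\,(p\lambda^H,\ \bar p,\ 0,\ 0). \tag{3}$$
Up to scale, this is the record of a *followed* machine whose precision equals the DM's.

### 4.2. A Prior That Rules Nothing Out

**Proposition 1.** *If $(1,1)\in S$, then every machine is adopted with probability zero.*

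A followed machine has no verified negatives. The best explanation of such a record is that the machine never issues any, and a DM who believes this stops following it.

Worse machines accumulate at $(1,1)$. Thus any prior that ever leads to adoption must rule out some of them. When $r\le p$, informative worse machines also accumulate there: fix $\bar\alpha/\bar\varphi\in(k^-,\kappa)$ and let $\bar\varphi\to0$. In that case a prior with full support on VG's own class of machines adopts nothing. This qualifies the expectation, expressed in their conclusion, that a continuum of types would leave their results broadly unchanged.

## 5. Main Set-up: Choosing the Prior

### 5.1. What Two Types Achieve

**Theorem 1 (A Corrective Pair).** *There are two informative machines, a better one $m^B$ and a worse one $m^W$, with $\alpha^B>\alpha^W$ and $\varphi^B<\varphi^W$. They depend only on $(p,r,\alpha^H,\varphi^H)$. Under any prior that puts positive weight on exactly these two, the following hold almost surely.*

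- *(a) Each worse machine is dismissed.*
- *(b) Each better machine with $\lambda(m)\ge\lambda^H$ is adopted.*
- *(c) Each better machine with $\lambda(m)<\lambda^H$ is neither adopted nor dismissed. The DM follows it infinitely often and ignores it infinitely often.*

*In (a), and in (b) when $\lambda(m)>\lambda^H$, the probability that the DM uses a wrong rule in period $t$ decays exponentially in $t$.*

The pair is easy to describe. Let $\lambda^*=\max(k^+,\lambda^H)$. Both types lie near the pivot, on the curve
$$m(s)=\big(\alpha^\circ e^{\bar p s},\ \varphi^\circ e^{-p\lambda^* s}\big). \tag{4}$$
They sit on opposite sides of the pivot and explain the record $\nu^H(m^\circ)$ equally well.

Each requirement controls one benchmark. Because the types lie on (4), the log-odds of $m^B$ drift upward under following exactly when $\lambda(m)>\lambda^*$. Because they explain $\nu^H(m^\circ)$ equally well, the drift under ignoring vanishes at the pivot. The choice $\lambda^*\ge\lambda^H$ then makes that drift positive for all better machines and negative for all worse ones.

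### 5.2. What No Prior Achieves

One might hope to reach the machines in (c) with more types, or with a carefully shaped density. This is impossible.

**Theorem 2 (The Limit of Any Prior).** *Let $\mu$ be any prior. Suppose that some sequence of worse machines converges to $(1,1)$ and that each of them is dismissed with positive probability, as is the case when $\mu$ is safe. Then every better machine with $\lambda(m)<\lambda^H$ is adopted with probability zero.*

When $r\le p$, the sequence can be chosen informative. The theorem then applies even to priors that are only required to dismiss VG's worse machines.

The proof starts from (3). Suppose a prior adopts a better machine that is less precise than the DM. An ignored machine near $(1,1)$ produces a record with a higher share of true positives, and so it should look at least as good. This monotonicity gives a contradiction unless both posteriors can converge to the pivot. At the pivot the DM is indifferent, and her choice depends on the direction from which the posterior approaches. We handle this case by comparing the two posteriors at different dates, chosen so that their likelihood ratio is a tilt in a known direction.

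**Corollary 1.** *A better machine is adopted with positive probability under some safe prior if and only if it is at least as precise as the DM. The corrective pair adopts all such machines almost surely.*

## 6. Implications

### 6.1. When the Prior Undoes the Bias

Call a prior *correct* if it almost surely adopts each better machine and almost surely dismisses each worse machine. Let $\tilde S^H$ be a conditionally independent copy of the DM's signal.

**Corollary 2.** *A correct prior exists if and only if $\lambda^H\le k^+$, that is, if and only if*
$$\mathbb P(\Theta=\mathsf A\mid S^H=+,\ \tilde S^H=-)\le r. \tag{5}$$
*Two types then suffice. If the DM's sensitivity equals her specificity, (5) reads $p\le r$.*

Condition (5) does not involve the machine, so it can be checked before one is acquired. It also governs VG's exact setting, for all values of $p$ and $r$.

**Proposition 2.** *Consider priors on one better and one informative worse type, with $\alpha^B>\alpha^W$ and $\varphi^B<\varphi^W$. One of them almost surely adopts each better machine and almost surely dismisses each informative worse machine if and only if (5) holds.*

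In VG, a better machine goes unrecognized when the base rate is low. For a DM with equal sensitivity and specificity, low base rates are exactly those at which a change of prior repairs everything.

Their Figure 1 illustrates the reversal. It has $\alpha^H=0.95$, $\varphi^H=0.05$ and $r=0.07$.

- At $p=0.05$, their DM hesitates forever about a machine with sensitivity and specificity $0.99$. Here (5) holds, so the corrective pair adopts that machine and every other better one.
- At $p=0.2$, their DM learns correctly, but (5) fails. The machine $(\alpha,\varphi)=(0.99,0.10)$ is better and has precision $0.71$, against the DM's $0.83$. No safe prior adopts it.

### 6.2. Adoption or Rejection

VG argue that lasting hesitation points to a better machine and lasting distrust to a worse one. Lasting trust is ambiguous in their model, and they propose consulting several DMs to resolve it.

Under the corrective pair, one DM is enough in the long run, for every better or worse machine. Dismissal means that the machine is worse. Adoption means that it is better and at least as precise. Perpetual hesitation means that it is better but less precise. An observer of the DM can therefore reach the right verdict even in case (c), where the DM herself does not.

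## 7. Doubting That the Machine Is Independent

Identity (3) matters because the record does not show whether the DM agreed with a verified alarm. She discards this information because she knows that the two signals are conditionally independent. We now let her doubt it.

An *extended type* is a pair $(m_+,m_-)$ of points in $(0,1)^2$, where $m_s$ gives the machine's rates on tasks with $S^H=s$. On a verified task the DM updates with the type's probability of $S^M$ given $(S^H,\Theta)$. She still ignores unverified tasks and decides myopically. The true machine remains conditionally independent of her.

**Theorem 3 (Learning with Extended Types).** *For all $(p,r,\alpha^H,\varphi^H)$ as in Section 3, there is a prior on two extended types that almost surely adopts each better machine and almost surely dismisses each worse machine. For each such machine, the probability of a wrong rule in period $t$ decays exponentially in $t$.*

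The verified cases are thus sufficient to classify every better and worse machine. When (5) fails, the obstacle is the DM's correct belief in independence, combined with her bias.

## 8. Complementarity

A machine with $g>0$ and $f<0$ complements the DM, who should then act whenever either signal is positive. The next result explains why we restrict attention to substitutes.

**Proposition 3.** *Fix a prior on $(0,1)^2$. Suppose that, with positive probability, the DM follows some better machine in all but finitely many periods. Then the same is true of every machine with the same precision, and these include machines with $g>0$ and $f<0$.*

Hence no such prior makes the DM settle almost surely on the optimal rule for both substitutes and complements.

## 9. Conclusion

Under verification bias, the prior determines which machines a DM can recognize. Subject to dismissing all worse machines, she can be led to adopt exactly those better machines that are at least as precise as she is. Two well-placed types achieve this, while a prior that excludes nothing adopts nothing.

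Two questions remain open. First, we do not know the largest long-run fraction of periods in which a safe prior can make the DM follow a better but less precise machine. Second, suppose that $r>p$, that (5) fails, and that only informative worse machines must be dismissed. Proposition 2 rules out VG's two-type priors in this case, but our argument for general priors does not apply.

## Appendix A: Benchmarks

**Proof of Lemma 1.** Compare $N_t$ with the record of a DM who sees the same tasks and always follows (resp., ignores) the machine. Each coordinate differs by at most the number of periods in which the two use different rules, which is $o(t)$. The strong law of large numbers applies to the second record. Q.E.D.

For $\nu\in[0,\infty)^4$, the function $\ell_\nu:[0,1]^2\to[-\infty,0]$ is continuous, and it is finite on the open square. Its maximum $M_\nu$ over $S$ is therefore finite and is attained on a compact set $K(\nu)$.

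**Lemma 2.** *Let $t_i\to\infty$ and $n_i\in\mathbb N^4$ satisfy $n_i/t_i\to\nu$.*

- *(i) If $C\subset S$ is compact and disjoint from $K(\nu)$, there is $\varepsilon>0$ such that $\int_Ce^{\ell_{n_i}}d\mu\le e^{t_i(M_\nu-\varepsilon)}$ for large $i$.*
- *(ii) Every limit point of the posterior means given $n_i$ lies in the convex hull of $K(\nu)$.*

**Proof of Lemma 2.** Fix $\eta\in(0,1)$. For large $i$ we have $n_i\ge(1-\eta)t_i\nu$ coordinatewise. All four logarithms are negative, so $\ell_{n_i}\le(1-\eta)t_i\ell_\nu$. Since $\max_C\ell_\nu<M_\nu$, a small $\eta$ gives (i).

For $\varepsilon'>0$, the set $\{\ell_\nu>M_\nu-\varepsilon'\}$ is open and meets $S$, so it has positive measure. It therefore contains a compact subset of $(0,1)^2$ of positive measure, on which $\ell_{n_i}/t_i\to\ell_\nu$ uniformly. Thus $\int e^{\ell_{n_i}}d\mu\ge e^{t_i(M_\nu-2\varepsilon')}$ for large $i$. Together with (i), this shows that the posterior mass outside any neighborhood of $K(\nu)$ vanishes, which gives (ii). Q.E.D.

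**Proof of Proposition 1.** If $(1,1)\in S$, then $K(\nu^M(m))=\{(1,1)\}$. On the event of adoption, Lemmas 1 and 2 give $\hat m_t\to(1,1)$ almost surely. Since $g(1,1)<0$, (2) shows that the DM eventually stops following, a contradiction. Q.E.D.

## Appendix B: The Corrective Pair

Consider a prior on two types $B$ and $W$, and let $L_t$ be the posterior log-odds of $B$. Its increments are bounded by some $J$. Call the prior *regular* if it has the following two properties.

- **(R1)** There are finite thresholds $L^-\le L^+$ such that the DM follows if $L>L^+$ and only if $L\ge L^+$, and ignores if $L<L^-$ and only if $L\le L^-$.
- **(R2)** She always acts on $(+,+)$. Such a task raises $L$ by a constant $w_1>0$ if $\Theta=\mathsf A$ and lowers it by a constant $w_2>0$ otherwise.

A prior on a better type and a worse type with $\alpha^B>\alpha^W$ and $\varphi^B<\varphi^W$ is regular. Indeed, $\hat\alpha>\hat\varphi$ always holds, and $g(\hat m)$ and $f(\hat m)$ both increase from negative to positive values with the weight on $B$.

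For a given true machine, let $D^M$ and $D^H$ be the mean increments of $L$ under following and under ignoring.

**Lemma 3.** *For a regular prior, the following hold.*

- *(i) If $D^M<0$, adoption has probability zero. If $D^H>0$, dismissal has probability zero. If $D^H<0$, dismissal has positive probability.*
- *(ii) If $D^M,D^H>0$, the probability of not following in period $t$ decays exponentially. If $D^M,D^H<0$, the same holds for not ignoring.*
- *(iii) If $D^M=0<D^H$, adoption is almost sure.*
- *(iv) If $D^M<0<D^H$, then almost surely the DM follows infinitely often and ignores infinitely often.*

**Proof of Lemma 3.** (i) On the event of adoption, $L_t/t\to D^M$ almost surely, as in Lemma 1, while $L_t\ge L^+$ infinitely often. This requires $D^M\ge0$. Dismissal requires $D^H\le 0$ in the same way. Now let $D^H<0$. By (R2), a finite run of tasks with signals $(+,+)$ and $\Theta=\mathsf{NA}$ takes $L$ below $L^-$. A random walk with negative mean stays at or below its starting point forever with positive probability.

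For the remaining parts, first suppose $D^H>0$. Let $q=p\alpha^H\alpha$ be the probability of signals $(+,+)$ with $\Theta=\mathsf A$, and choose $\theta>0$ with $qe^{\theta w_1}\ge2$. Let $V$ be the continuously differentiable convex function that equals $e^{\theta L}$ on $[L^--J,L^++J]$ and is affine on either side. Its derivative lies between two positive constants.

Given $L_{t-1}=L$, the expected increment of $V(L_t)$ is at least
$$\begin{cases}V'(L)D^H&\text{if }L<L^-,\\ e^{\theta L}(qe^{\theta w_1}-1)\ge e^{\theta L^-}&\text{if }L^-\le L\le L^+,\\ V'(L)D^M&\text{if }L>L^+.\end{cases}$$
The first and third bounds follow from convexity. So the expected increment is at least some $d>0$ whenever $L\le L^+$. Write $V(L_t)-V(L_0)$ as the sum of the expected increments plus a martingale $Z_t$ with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, $\max_{s\le t}|Z_s|=o(t)$ almost surely.

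(ii) If also $D^M>0$, every expected increment is at least some $d'>0$. The event $L_t\le L^+$ then implies $Z_t\le V(L^+)-V(L_0)-d't$, which has exponentially small probability by Azuma's inequality. The second claim follows by applying the same argument to $-L$, with $w_2$ in place of $w_1$.

(iii) All expected increments are now nonnegative. Let $s\le t$ be the last period with $L_{s-1}\le L^+$, if there is one. The number of earlier such periods is at most $(V(L^+)-V(L_0)-Z_{s-1})/d=o(t)$. The DM follows in all other periods.

(iv) If eventually $L_t\le L^+$, then $V(L_t)\to\infty$, which is absurd. If eventually $L_t>L^+$, then $L_t/t\to D^M<0$, which is also absurd. So both $L_t>L^+$ and $L_t\le L^+$ occur infinitely often. From any $L\le L^+$, a run of fixed length and fixed positive probability takes $L$ below $L^-$, by (R2). The conditional Borel–Cantelli lemma shows that this happens infinitely often. Q.E.D.

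**Proof of Theorem 1.** *Step 1: the pair.* By (1), the machine $m(s)$ in (4) is better for small $s>0$ and worse for small $s<0$. It is informative in both cases. Let
$$E(s)=\ell_{\nu^H(m^\circ)}(m^\circ)-\ell_{\nu^H(m^\circ)}(m(s)).$$
This is a positively weighted sum of two Kullback–Leibler divergences between Bernoulli laws. It is continuous, zero at $s=0$, and positive elsewhere. By the intermediate value theorem, there are arbitrarily small $s^B>0>s^W$ with $E(s^B)=E(s^W)$. Set $m^B=m(s^B)$, $m^W=m(s^W)$ and $\sigma=s^B-s^W$. Any prior with positive weights on this pair is regular.

*Step 2: the drifts.* The four kinds of verified case change $L$ by $w_1,-w_2,-w_3,w_4$, where
$$w_1=\log\frac{\alpha^B}{\alpha^W}=\bar p\sigma,\quad w_2=\log\frac{\varphi^W}{\varphi^B}=p\lambda^*\sigma,\quad w_3=\log\frac{\bar\alpha^W}{\bar\alpha^B}>0,\quad w_4=\log\frac{\bar\varphi^B}{\bar\varphi^W}>0 .$$
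For a true machine $m=(\alpha,\varphi)$,
$$D^M(m)=p\alpha w_1-\bar p\varphi w_2=p\bar p\sigma(\alpha-\lambda^*\varphi), \tag{6}$$
$$D^H(m)=p\alpha^H(\alpha w_1-\bar\alpha w_3)+\bar p\varphi^H(\bar\varphi w_4-\varphi w_2). \tag{7}$$

*Step 3: the sign of $D^H$.* The function $D^H$ is affine, and $D^H(m^\circ)=E(s^W)-E(s^B)=0$. Hence $D^H=xg+yf$ for some constants $x$ and $y$.

At $(1,1)$ we have $g<0=f$ and $D^H=p\bar p\sigma\varphi^H(\lambda^H-\lambda^*)\le0$. Therefore $x\ge0$.

At $(0,0)$ we have $f<0=g$ and $D^H=\bar p\varphi^Hw_4-p\alpha^Hw_3$. The equation $D^H(m^\circ)=0$ reads
$$p\alpha^H\bar\alpha^\circ w_3-\bar p\varphi^H\bar\varphi^\circ w_4=p\bar p\sigma\varphi^H\varphi^\circ(\lambda^Hk^+-\lambda^*).$$
The right side is positive because $\lambda^H>1$ and $k^+>1$. Since $\bar\alpha^\circ<\bar\varphi^\circ$, it follows that $p\alpha^Hw_3>\bar p\varphi^Hw_4$. Therefore $y>0$.

Thus $D^H>0$ for every better machine and $D^H<0$ for every worse machine.

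*Step 4: conclusion.* A worse machine has $\lambda(m)<k^+\le\lambda^*$, so $D^M<0$ by (6). A better machine has $\lambda(m)>k^+$, so $D^M$ has the sign of $\lambda(m)-\lambda^H$. Lemma 3 gives all the claims, with the Borel–Cantelli lemma turning exponential bounds into almost-sure statements. Q.E.D.

## Appendix C: The Limit of Any Prior

**Proof of Theorem 2.** Suppose that a better machine $m^0$ with $\lambda_0=\lambda(m^0)<\lambda^H$ is adopted with positive probability. Let $m^j\to(1,1)$, $j\ge1$, be the worse machines in the statement. Define
$$G(n)=\int g\,e^{\ell_n}d\mu,\qquad F(n)=\int f\,e^{\ell_n}d\mu .$$
By Lemma 1 and (2), we can fix deterministic sequences of records $(n_t)$ and $(n^j_t)$, and sets of integers $T_0$ and $T_j$ of density one, such that
$$n_t/t\to\nu^M(m^0),\qquad G(n_t)\ge0\ \text{ and }\ F(n_t)>0\quad(t\in T_0), \tag{8}$$
$$n^j_t/t\to\nu^H(m^j),\qquad G(n^j_t)<0\ \text{ and }\ F(n^j_t)\le0\quad(t\in T_j). \tag{9}$$
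We show that no $\mu$ satisfies (8) and (9).

Since $F(n_t)>0$, the measure $\mu$ is not concentrated at $m^\circ$. Since $g(m^\circ)=f(m^\circ)=0$, deleting an atom at $m^\circ$ and renormalizing preserves (8) and (9). We may therefore assume that $\mu(\{m^\circ\})=0$, and $S$ now denotes the support of this measure.

*Step 1: the pivot maximizes both limiting likelihoods.* Let $h_\lambda(m)=p\lambda\log\alpha+\bar p\log\varphi$, and let $K_\lambda$ be its set of maximizers over $S$. Note that $\ell_{\nu^M(m^0)}=\varphi^0h_{\lambda_0}$. By (8) and Lemma 2(ii), some point $u$ in the convex hull of $K_{\lambda_0}$ has $g(u)\ge0$ and $f(u)\ge0$.

Choose $t_j\in T_j$ with $t_j\ge j$ and $|n^j_{t_j}/t_j-\nu^H(m^j)|<1/j$. By (3), $n^j_{t_j}/t_j\to\varphi^H(p\lambda^H,\bar p,0,0)$. By (9) and Lemma 2(ii), some point $v$ in the convex hull of $K_{\lambda^H}$ has $g(v)\le0$ and $f(v)\le0$.

Take any $x\in K_{\lambda_0}$ and $y\in K_{\lambda^H}$. Adding the inequalities $h_{\lambda_0}(x)\ge h_{\lambda_0}(y)$ and $h_{\lambda^H}(y)\ge h_{\lambda^H}(x)$ gives $\alpha_y\ge\alpha_x$. The first inequality then gives $\varphi_y\le\varphi_x$. These two comparisons extend to the convex hulls. Hence
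$$0\ge g(v)-g(u)=(\alpha_v-\alpha_u)+k^+(\varphi_u-\varphi_v),$$
where both terms on the right are nonnegative. So $u=v$. Both $g$ and $f$ vanish at this point, which is therefore $m^\circ$.

It follows that every point of $K_{\lambda_0}$ has $\Delta_\alpha\le0\le\Delta_\varphi$, and every point of $K_{\lambda^H}$ has $\Delta_\varphi\le0\le\Delta_\alpha$. As $m^\circ$ lies in both convex hulls, it lies in both sets. Using (1), we obtain
$$m^\circ\in K_{\lambda_0}\cap K_{\lambda^H},\qquad f<0\ \text{ on }K_{\lambda_0}\setminus\{m^\circ\}. \tag{10}$$

*Step 2: one worse machine.* Since $f(m^j)<0=f(m^\circ)$, we have $\bar\alpha^j/\bar\alpha^\circ>\bar\varphi^j/\bar\varphi^\circ$. Both ratios tend to zero. We can thus fix $j$ so large that both are below one and
$$\lambda_1=\lambda^H\,\frac{1-\bar\alpha^j/\bar\alpha^\circ}{1-\bar\varphi^j/\bar\varphi^\circ}\in(\lambda_0,\lambda^H).$$
Write $\nu=\nu^M(m^0)$ and $\nu'=\nu^H(m^j)$. Differentiation gives
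$$P:=\nabla\ell_\nu(m^\circ)=\varphi^0\,\nabla h_{\lambda_0}(m^\circ),\qquad Q:=\nabla\ell_{\nu'}(m^\circ)=\omega\,\nabla h_{\lambda_1}(m^\circ),$$
where $\omega=\varphi^H(1-\bar\varphi^j/\bar\varphi^\circ)>0$. The vectors $P$ and $Q$ have positive coordinates, and $Q_1/Q_2>P_1/P_2$.

In the coordinates $z=(\log(\alpha/\alpha^\circ),\log(\varphi/\varphi^\circ))$, the function $A_\lambda=h_\lambda(m^\circ)-h_\lambda$ is a linear form. The forms $A_{\lambda_0}$ and $A_{\lambda^H}$ are linearly independent, and they are nonnegative on $S$ by (10). The form $A_{\lambda_1}$ is a combination of them with positive weights. Hence, for some $\delta>0$,
$$A_{\lambda_1}\ge\delta|z|\quad\text{on }S\cap(0,1]^2. \tag{11}$$
The function $\ell_{\nu'}$ is concave in $z$, because $s\mapsto\log(1-e^s)$ is concave. It therefore lies below its tangent at $z=0$, that is, $\ell_{\nu'}-\ell_{\nu'}(m^\circ)\le-\omega A_{\lambda_1}$. By (11),
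$$K(\nu')=\{m^\circ\}. \tag{12}$$

*Step 3: matching the dates.* Define
$$c=\frac{Q_2+k^-Q_1}{Q_2+k^+Q_1}>0,\qquad \psi(m)=-\frac{k^+-k^-}{3(Q_2+k^+Q_1)}\;Q\cdot\Delta .$$
Comparing coefficients in (1) shows that
$$cg=f+3\psi. \tag{13}$$
Since $-Q\cdot\Delta=\omega A_{\lambda_1}+O(|\Delta|^2)$, (11) gives $\delta'>0$ such that $\psi\ge\delta'|\Delta|$ on $S$ near $m^\circ$.

The linear form $f+\psi=(2f+cg)/3$ has a positive coefficient on $\Delta_\alpha$ and a negative one on $\Delta_\varphi$. As $\rho$ increases from $P_1/Q_1$ to $P_2/Q_2$, the vector $\rho Q-P$ turns from the direction $(0,-1)$ to the direction $(1,0)$ through that same quadrant. So there are $\rho,\gamma>0$ with
$$(\rho Q-P)\cdot\Delta=\gamma(f+\psi). \tag{14}$$
From now on, $t$ ranges over the integers in $T_0$ for which $t'=\lfloor\rho t\rfloor\in T_j$. These have density one. Define the normalized likelihoods
$$\Lambda_t=\exp\big(\ell_{n_t}-\ell_{n_t}(m^\circ)\big),\qquad \Lambda'_t=\exp\big(\ell_{n^j_{t'}}-\ell_{n^j_{t'}}(m^\circ)\big).$$

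*Step 4: a pointwise comparison.* We have $(n^j_{t'}-n_t)/t\to\rho\nu'-\nu$. Taylor's formula and (14) give, uniformly near $m^\circ$,
$$t^{-1}\log(\Lambda'_t/\Lambda_t)=\gamma(f+\psi)+o(1)|\Delta|+O(|\Delta|^2).$$
So there is an open ball $U$ around $m^\circ$, with closure in $(0,1)^2$, such that on $S\cap U$ and for all large $t$,
$$\psi\ge\delta'|\Delta|\qquad\text{and}\qquad\gamma f\le t^{-1}\log(\Lambda'_t/\Lambda_t)\le\gamma(f+2\psi).$$
We claim that $f\Lambda_t\le(f+2\psi)\Lambda'_t$ there. There are three cases.

- If $f\ge0$, then $\Lambda'_t\ge\Lambda_t$, so $f\Lambda_t\le f\Lambda'_t\le(f+2\psi)\Lambda'_t$.
- If $f+2\psi\le0$, then $\Lambda'_t\le\Lambda_t$ and $f\le0$, so the same chain holds.
- If $f<0<f+2\psi$, the left side is negative and the right side is positive.

By (13), the claim is equivalent to $\psi\Lambda'_t\le cg\Lambda'_t-f\Lambda_t$ on $S\cap U$.

*Step 5: the contradiction.* By (8) and (9), $\int f\Lambda_t\,d\mu>0$ and $\int g\Lambda'_t\,d\mu<0$. Integrating the last inequality over $U$ therefore gives
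$$\int_U\psi\Lambda'_t\,d\mu\ \le\ c\int_{S\setminus U}|g|\,\Lambda'_t\,d\mu+\int_{(S\setminus U)\cap\{f\ge0\}}f\,\Lambda_t\,d\mu .$$
Both domains on the right are compact. The first is disjoint from $K(\nu')$ by (12), and the second is disjoint from $K(\nu)=K_{\lambda_0}$ by (10). The pivot maximizes both $\ell_\nu$ and $\ell_{\nu'}$ over $S$. Lemma 2(i) thus bounds the right side by $e^{-\varepsilon t}$ for some $\varepsilon>0$ and all large $t$.

On the other hand, $m^\circ$ lies in $S$ and is not an atom. Every ball around it therefore contains a compact set $C\subset S\setminus\{m^\circ\}$ of positive measure. Take the ball inside $U$ and so small that $\rho(\ell_{\nu'}-\ell_{\nu'}(m^\circ))\ge-\varepsilon/4$ on it. On $C$, the function $\psi$ is bounded below by a positive constant, and $\Lambda'_t\ge e^{-\varepsilon t/2}$ for large $t$. Since $\psi\ge0$ on $S\cap U$, the left side is at least a positive constant times $e^{-\varepsilon t/2}$. This is a contradiction. Q.E.D.

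Corollary 1 follows at once from Theorems 1 and 2.

## Appendix D: Implications and Extensions

**Proof of Corollary 2.** If $\lambda^H\le k^+$, every better machine has $\lambda(m)>\lambda^H$, and Theorem 1 applies. Otherwise, fix $\lambda\in(k^+,\lambda^H)$. The machine $(\alpha,\alpha/\lambda)$ is better for $\alpha$ close to one, and by Theorem 2 no safe prior adopts it. Finally, $\lambda^H\le k^+$ is equivalent to $\alpha^H\bar\alpha^H/(\varphi^H\bar\varphi^H)\le\kappa$, which is (5). The left side equals one when sensitivity equals specificity. Q.E.D.

**Proof of Proposition 2.** Sufficiency follows from Theorem 1. For necessity, suppose that $\lambda^H>k^+$ and that such a prior exists. It is regular. Its drifts are $D^M=p\alpha w_1-\bar p\varphi w_2$ and (7), with $w_1,\dots,w_4$ the log-ratios of its two types.

By Lemma 3(i), almost-sure adoption requires $D^M\ge0$ and $D^H\ge0$ for every better machine. Letting the machine tend to $m^\circ$ gives $pk^+w_1\ge\bar pw_2$ and $D^H(m^\circ)\ge0$. Hence
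$$D^H(1,1)=\varphi^H(p\lambda^Hw_1-\bar pw_2)>0,$$
and $D^H>0$ on the open segment from $m^\circ$ to $(1,1)$. On this segment $f=0>g$, so its points near $m^\circ$ are limits of informative worse machines. One of these machines has $D^H>0$. By Lemma 3(i) it is dismissed with probability zero, a contradiction. Q.E.D.

**Proof of Theorem 3.** If $\lambda^H\le k^+$, use the pair of Theorem 1 with $m_+=m_-$. Otherwise $\lambda^*=\lambda^H$. Let $m^B_+$ and $m^W_+$ be the pair of Theorem 1, and set
$$w=\frac{p\sigma\alpha^H(k^+-1)}{\bar\varphi^H},\qquad m^B_-=(\alpha^\circ,\varphi^\circ e^{-w/2}),\qquad m^W_-=(\alpha^\circ,\varphi^\circ e^{w/2}).$$
Take $\sigma$ so small that all four points satisfy $\alpha>\varphi$.

The DM then acts on $(+,+)$ and not on $(-,-)$. She acts on $(+,-)$ if and only if $f(\hat m_+)\le0$, and on $(-,+)$ if and only if $g(\hat m_-)\ge0$. Since $f(m^B_+)>0>f(m^W_+)$ and $g(m^B_-)>0>g(m^W_-)$, the prior is regular.

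Under ignoring, only tasks with $S^H=+$ are verified. So $D^H$ is still (7), which is positive for better machines and negative for worse ones. Under following, a task with signals $(-,+)$ leaves $L$ unchanged if $\Theta=\mathsf A$ and lowers it by $w$ otherwise. Therefore
$$D^M=p\alpha^H\alpha\,w_1-\bar p\varphi\,(\varphi^Hw_2+\bar\varphi^Hw)=p\bar p\sigma\alpha^H\,g(m).$$
This too is positive for better machines and negative for worse ones. Lemma 3(ii) completes the proof. Q.E.D.

**Proof of Proposition 3.** Let $m$ be the better machine, and let $\lambda(m')=\lambda(m)=\lambda$. There is a finite history after which the DM follows $m$ forever with positive conditional probability. That history also has positive probability under $m'$.

The DM's rule depends only on her record. As long as she follows, the successive verified cases are i.i.d. under either machine. Each is a true positive with probability $p\lambda/(p\lambda+\bar p)$ and a false positive otherwise. The conditional probability of following forever is thus the same for $m$ and $m'$.

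Finally, for small $s>0$, the machine $m'=sm$ has the same precision as $m$ and satisfies $g(m')>0>f(m')$. Q.E.D.
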